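# Observation Thresholds in Unstable Mixed LQG Mean-Field Systems: A Lower Bound and a Matching Scalar Construction

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the linear-quadratic-Gaussian (LQG) game of Feng, Huang and Qiu between a major agent and a team of $N$ minor agents, when the mean dynamics are unstable with rate $a>0$ and the horizon $T$ grows with $N$. As in their work, strategies are functionals of the driving noises, but each minor agent may now observe $k$ individual noises instead of one. Let $k$ lie between $N^{1-1/r}$ and $N^{1-1/(r+1)}$, away from the endpoints by a fixed factor. If the state average enters the minor diffusion nondegenerately, we bound its fluctuation from below, in any dimension and for every strategy of bounded energy. We attain the bound in a weakly coupled scalar class whose minor diffusion depends only on the state average and the major state. In that class, for $k\to\infty$ and bounded major control energy, the least optimality loss passes from zero to infinity at $T=[(r+1)\log N+\kappa_r\log k]/(2a)$. Here $\kappa_r$ is an explicit integer that grows exponentially in $r$. The critical horizon therefore jumps at $k=N^{1/2},N^{2/3},N^{3/4},\dots$

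## I. Introduction

Mean-field methods replace the interaction in a large population by a limiting problem, and so produce strategies that need little information. They originate in [9] and [14]. Social optima were studied in [10], a major agent was introduced in [8], and [3] considered a major agent facing minor agents who act collectively.

Several works quantify the cost of decentralization. On a fixed horizon, [11] obtains a loss $O(1/N)$ per agent in LQ social optimization, and [12] obtains the same order for convex problems with uncoupled dynamics. Exact decentralized solutions for finite populations appear in [16]. On an infinite horizon, [15] proves asymptotic optimality of a decentralized law under a Hurwitz condition on the closed-loop mean dynamics. For problems in which the state average is available to the agents, see [1] and the horizon-independent estimates in [2].

Feng, Huang and Qiu [5] considered a Nash game between a major agent and a cooperative team, in which the state average and the major state enter every minor agent's diffusion. For fixed $T$, under dissipativity and further conditions, they showed that the mean-field strategy has loss $O(N^{-1/2})$.

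In this paper we ask how far such a result can extend to unstable mean dynamics. These already occur in the numerical example of [5], where $A+F$ has an eigenvalue near $1.41$. One expects a fluctuation of size $N^{-1/2}$ to spoil the mean-field strategy once $e^{2aT}$ reaches $N$. Cooperative agents, however, can act to cancel the fluctuation, and in the charging network that motivates [5] they may use data from nearby nodes. We therefore let each minor agent observe $k$ individual noises, and optimize over both the observation pattern and the strategy.

An agent can cancel only the part of the fluctuation that it observes. Since the state average enters the diffusion, a fluctuation caused by $W_i$ is multiplied by $dW_j$. This creates terms that depend on pairs of noises, then on triples, and so on. Only an agent who observes a whole set of noises can cancel the corresponding term. The team can also use high gain on the terms it observes, which weakens those it does not.

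Our contributions are as follows. Fix an integer $r\ge1$ and $\delta\in(0,1)$, and let $k\le(1-\delta)N^{1-1/(r+1)}$.

Firstly, under the nondegeneracy assumption (A1), Theorem 1 bounds the fluctuation of the state average from below for every strategy of bounded energy.

Secondly, for the scalar class (A2), Theorem 2 attains this bound up to constants and an additive $O(1/N)$, provided $r=1$ or $k\ge(1+\delta)N^{1-1/r}$.

Thirdly, in the same class and range, Theorem 3 determines the least loss against centralized deviations, among strategies with bounded major control energy. For large $N$ and $T_0\le T\le N$, where $T_0$ is a constant, the least loss has the order of

$$
\min\Big\{\frac{e^{2aT}}N,\ \frac1k+\Big(\frac{e^{2aT}}{N^{r+1}k^{\kappa_r}}\Big)^{1/p^r}\Big\},\qquad \kappa_r=\sum_{j=1}^r(p^j-1),
$$

as long as this quantity is at most one. Here $p=4$ if the state average reaches the minor diffusion only through the major agent's drift, and $p=2$ otherwise. For example, when $p=2$, raising $k$ from $0.99\sqrt N$ to $1.01\sqrt N$ asymptotically doubles the critical horizon.

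We know of no earlier result of this kind. Three tools are borrowed: the Hoeffding decomposition [4], [7], covering designs induced from finite geometries [6], and the high-gain idea of cheap control [13].

Section II formulates the problem, and Section III proves the lower bound. Section IV describes the mean-field strategy, and Section V corrects it using $k$ observations. Section VI determines the least loss, and Section VII discusses special cases.

## II. Problem formulation

Let $W_0,\dots,W_N$ be independent scalar Brownian motions on $[0,T]$. All controls are square integrable and progressively measurable for their augmented filtration. We write $\mathbb E^{W_0}$ for conditional expectation given $W_0$. For a process $f$ and a family $f_1,\dots,f_N$, put

$$
\|f\|_t^2=\mathbb E\int_0^t|f|^2ds,\quad \|f\|=\|f\|_T,\quad \bar f=\frac1N\sum_{i=1}^Nf_i,\quad [f]^2=\frac1N\sum_{i=1}^N\|f_i\|^2 .
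$$

We use the model of [5] with constant coefficients, states in $\mathbb R^n$ and controls in $\mathbb R^m$:

$$
\begin{aligned}
dx_0&=(A_0x_0+B_0u_0+F_0\bar x)dt+(C_0x_0+D_0u_0+\widetilde F_0\bar x)dW_0,\\
dx_i&=(Ax_i+Bu_i+F\bar x)dt+\sigma_i\,dW_i,\\
\sigma_i&=Cx_i+Du_i+\widetilde F\bar x+\widetilde Gx_0,\qquad 1\le i\le N.
\end{aligned}\tag{1}
$$

The initial states $x_0(0)=\xi_0$ and $x_i(0)=\xi$ are deterministic. For $Q_0,Q\ge0$ and $R_0,R>0$, the costs are

$$
\begin{aligned}
\mathcal J_0&=\tfrac12\mathbb E\int_0^T\big(|x_0-H_0\bar x|_{Q_0}^2+|u_0|_{R_0}^2\big)dt,\\
\mathcal J_{soc}&=\tfrac12\sum_{i=1}^N\mathbb E\int_0^T\big(|x_i-Hx_0-\hat H\bar x|_Q^2+|u_i|_R^2\big)dt .
\end{aligned}
$$

The *energy* of a strategy $u=(u_0,u_{-0})$ is $\|u_0\|^2+[u]^2$. The *fluctuation* is $y=\bar x-\mathbb E^{W_0}\bar x$.

An *observation pattern* is a family of deterministic sets $V_i\subset\{1,\dots,N\}$ with $i\in V_i$ and $|V_i|\le k$. Let $\mathcal U_0$ be the space of controls adapted to $W_0$. We write $u\in\mathcal U^k$ if $u_0\in\mathcal U_0$ and, for some pattern, each $u_i$ is adapted to $W_0$ and $(W_j)_{j\in V_i}$.

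**Remark 1.** The decentralized class of [5] is $\mathcal U^1$. As there, agents observe noises. Our lower bounds do not cover arbitrary feedback from realized states, which can reveal $\bar x$.

The losses of the major agent and of the team are

$$
\varepsilon_0(u)=\mathcal J_0(u)-\inf\mathcal J_0(\cdot,u_{-0}),\qquad
\varepsilon_{soc}(u)=\frac1N\Big(\mathcal J_{soc}(u)-\inf\mathcal J_{soc}(u_0,\cdot)\Big).
$$

Both infima are over centralized controls, with the opponent's control processes held fixed.

**Problem 1.** For a fixed, sufficiently large $M_0$, determine the order of

$$
\varepsilon^*(N,k,T)=\inf\big\{\max(\varepsilon_0(u),\varepsilon_{soc}(u)):\ u\in\mathcal U^k,\ \|u_0\|\le M_0\big\}.
$$

The bound $M_0$ prevents the major agent from switching off the minor diffusion at unbounded cost to itself.

Fix $r\ge1$ and $\delta\in(0,1)$, and put $\sigma^\circ=(C+\widetilde F)\xi+\widetilde G\xi_0$. The lower bound uses the following assumption.

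**(A1)** There is a nonzero complex row vector $\ell$ with $\ell(A+F)=\theta\ell$ and $a=\operatorname{Re}\theta>0$. In addition, one of the following holds:

- (a) $\ell\widetilde F^rD=0$ and $\ell\widetilde F^r\sigma^\circ\ne0$;
- (b) $n=1$, $C=D=\widetilde F=0$, $\sigma^\circ\ne0$ and $\widetilde F_0\ne0$;
- (c) $n=1$, $C=D=\widetilde F=\widetilde F_0=0$, $\sigma^\circ\ne0$ and $F_0\ne0$.

Set $p=2$ in cases (a) and (b), and $p=4$ in case (c). The matching results use a stronger assumption.

**(A2)** We have $n=m=1$, $C=D=0$, and

$$
A<0<a=A+F,\quad 2A_0+C_0^2<0,\quad B\ne0,\quad Q>0,\quad \hat H\ne1 .
$$

Moreover, $\sigma^\circ\ne0$, $(\widetilde F,\widetilde F_0,F_0)\ne(0,0,0)$, and $|H|+|\widetilde G|\le\delta_0$. The constant $\delta_0>0$ is fixed in the Appendix and depends only on the other coefficients.

Assumption (A2) implies (A1) for every $r$. We use two conditions on $k$:

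$$
1\le k\le(1-\delta)N^{1-1/(r+1)},\tag{2}
$$

$$
r=1\quad\text{or}\quad k\ge(1+\delta)N^{1-1/r}.\tag{3}
$$

Finally, define

$$
\kappa_j=\sum_{l=1}^j(p^l-1),\qquad \Gamma=\frac{e^{2aT}}{N^{r+1}k^{\kappa_r}} .
$$

Note that $\kappa_0=0$ and $\kappa_j=p\kappa_{j-1}+(p-1)j$.

Below, $K$ and $c$ are positive constants that may change between lines. They and the meaning of "large $N$" may depend on the model data, $r$, $\delta$, and stated bounds $M,M_0$. They never depend on $N$, $k$, $T$, the pattern or the strategy.

## III. Lower bound for the state average

### A. Decomposition of the states

For $j\ge1$, let $E_j$ integrate out $W_j$. For $S\subset\{1,\dots,N\}$, define the Hoeffding component

$$
f^S=\prod_{j\in S}(I-E_j)\prod_{j\notin S}E_j\,f .
$$

The $E_j$ are commuting orthogonal projections that preserve adaptedness. Hence $f=\sum_Sf^S$ is an orthogonal sum at each time, and $f^\emptyset=\mathbb E^{W_0}f$. The process $f^S$ is adapted to $W_0$ and $(W_j)_{j\in S}$. For $u\in\mathcal U^k$, we have $u_i^S=0$ unless $S\subset V_i$.

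**Lemma 1.** *The map $f\mapsto f^S$ commutes with integration against $dt$ and $dW_0$. For $i\ge1$,*

$$
\Big(\int f\,dW_i\Big)^S=1_{\{i\in S\}}\int(f^S+f^{S\setminus i})\,dW_i .
$$

*Proof.* The operator $E_j$ annihilates integrals against $dW_j$ and commutes with the other integrals. This is immediate for simple integrands and extends by the Itô isometry. If $i\notin S$, the factor $E_i$ therefore gives zero. If $i\in S$, the factor $I-E_i$ acts as the identity, and the remaining factors map $f$ to $f^S+f^{S\setminus i}$. ∎

Thus, for $S\ne\emptyset$ and $u_0\in\mathcal U_0$, the components start at zero and satisfy

$$
\begin{aligned}
d\bar x^S&=\big((A+F)\bar x^S+B\bar u^S\big)dt+\frac1N\sum_{i\in S}(\sigma_i^S+\sigma_i^{S\setminus i})dW_i,\\
dx_0^S&=(A_0x_0^S+F_0\bar x^S)dt+(C_0x_0^S+\widetilde F_0\bar x^S)dW_0,\\
dx_i^S&=(Ax_i^S+Bu_i^S+F\bar x^S)dt+1_{\{i\in S\}}(\sigma_i^S+\sigma_i^{S\setminus i})dW_i .
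\end{aligned}\tag{4}
$$

The next lemma says that a process with substantial noise can stay small only if its drift is large.

**Lemma 2.** *Let $dX=b\,dt+\sum_lh_l\,dW_l$ and $X(0)=0$, with square-integrable coefficients. For $t+1\le T$, let $\phi(s)=\min\{1,(t+1-s)_+\}$. Then*

$$
\sum_l\|\sqrt\phi\,h_l\|^2\le\|X\|_{t+1}^2+2\|X\|_{t+1}\|\sqrt\phi\,b\| .
$$

*Proof.* Apply Itô's formula to $\phi|X|^2$, which vanishes at $0$ and at $t+1$. Take expectations and use $|\phi'|\le1$. ∎

### B. Sets that no agent observes

Fix $u\in\mathcal U^k$ with energy at most $M$. Define

$$
b_i=u_i-u_i^\emptyset-u_i^{\{i\}},\qquad \mu=\frac1k+[b]^2,\qquad \beta_j=\frac{\sqrt{\mu k^j}}{N^j}.
$$

Thus $[b]^2$ is the energy spent in response to other minor agents' noises. We have $\mu\le1+M$, $1/N\le\beta_1$, and $\beta_{j-1}/N\le\beta_j$.

Given $L\ge1$, call a set $S$ of size $r+1$ *good* if:

- (G1) $S$ is contained in no $V_i$;
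- (G2) $V_i\cap S=\{i\}$ for all $i\in S$;
- (G3) $\|u_i\|\le L$ for all $i\in S$;
- (G4) $\|\bar b^U\|\le L\beta_{|U|}$ for all nonempty $U\subset S$.

**Lemma 3.** *Under (2), there is $L=L(r,\delta,M)$ such that, for large $N$, at least $\frac\delta2\binom N{r+1}$ sets are good.*

*Proof.* Choose $S$ uniformly. Conditions (G1), (G2) and (G3) fail with probabilities at most

$$
N(k/N)^{r+1}\le1-\delta,\qquad r(r+1)k/N,\qquad (r+1)M/L^2,
$$

respectively. Each $V_i$ has at most $k^j$ subsets of size $j$. By orthogonality and the Cauchy–Schwarz inequality,

$$
\sum_{|U|=j}\|\bar b^U\|\le\frac1N\sum_i\sum_{U\subset V_i,\,|U|=j}\|b_i^U\|\le k^{j/2}[b].
$$

For $j\le r+1$, the mean of $\|\bar b^U\|$ over sets of size $j$ is therefore at most $K\beta_j$. By Markov's inequality, (G4) fails with probability at most $K/L$. Take $L$ and then $N$ large. ∎

**Lemma 4.** *Let $\tau=2r+1\le T$ and let $S$ be good. For nonempty $U\subset S$,*

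$$
\|\bar u^U\|_\tau+\|\bar x^U\|_\tau+\|x_0^U\|_\tau+\sum_{i\in S\setminus U}\|x_i^U\|_\tau\le K\beta_{|U|}.
$$

*Proof.* We have $\bar u^U=\bar b^U$ for $|U|\ge2$, and $\bar u^{\{i\}}=\bar b^{\{i\}}+u_i^{\{i\}}/N$. Hence (G3) and (G4) bound the first term. By (G2), $u_i^U=0$ for $i\in S$ unless $U=\{i\}$. Consider

$$
X_U=\big(\bar x^U,\ x_0^U,\ (x_i^U)_{i\in S\setminus U},\ (x_i^U/N)_{i\in U}\big).
$$

By (4), this vector solves a linear SDE whose dimension and coefficients are bounded independently of $N$. The standard estimate on $[0,\tau]$ gives

$$
\|X_U\|_\tau\le K\|\bar u^U\|_\tau+\frac KN\sum_{i\in U}\big(\|u_i^U\|_\tau+\|\sigma_i^{U\setminus i}\|_\tau\big).
$$

Conditioning (1) on $W_0$, and using the energy bound and (G3), gives $\|\sigma_i^\emptyset\|_\tau\le K$ for $i\in S$. So $\|X_U\|_\tau\le K\beta_1$ when $|U|=1$.

If $|U|\ge2$ and $i\in U$, then $u_i^U=0$ and $\sigma_i^{U\setminus i}$ is a fixed linear function of $X_{U\setminus i}$. Induction on $|U|$ gives $\|X_U\|_\tau\le K\beta_{|U|}$. ∎

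### C. The lower bound

**Theorem 1.** *Assume (A1) and (2). For large $N$ and $T\ge2r+2$, every $u\in\mathcal U^k$ with energy at most $M$ satisfies*

$$
\|y\|^2\ge c\,\Gamma\,\mu^{1-p^r}.
$$

*Proof.* Fix a good set $S=\{i_1,\dots,i_{r+1}\}$ and put $S_j=\{i_1,\dots,i_j\}$, with $S_0=\emptyset$. For $0\le j\le r$, set $\ell_j=\ell\widetilde F^{r-j}$ in case (a), and $\ell_j=\ell=1$ otherwise. Define

$$
s_j=N^{2j-2}\big\|\ell_{j-1}\sigma_{i_j}^{S_{j-1}}\big\|_{2j-1}^2,\qquad 1\le j\le r+1 .
$$

*Step 1: the initial noise.* Since $\ell_0D=0$, the function $\mathbb E\,\ell_0\sigma_{i_1}(t)$ is absolutely continuous and starts at $\ell_0\sigma^\circ\ne0$. Its derivative is bounded in $L^2(0,1)$, by the energy bound and (G3). It therefore stays within $K\sqrt t$ of its initial value. Jensen's inequality gives $s_1\ge c$.

*Step 2: adding one agent.* We claim that, for $1\le j\le r$,

$$
N^{-2j}s_j\le K\big\|\ell_j\sigma_{i_{j+1}}^{S_j}\big\|_{2j+1}^{2/p}\,\beta_j^{2-2/p}.\tag{5}
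$$

Write $U=S_j$, $i=i_j$ and $i'=i_{j+1}$. By (G2), $u_{i'}^U=0$.

In case (a), consider

$$
X=\ell_j\sigma_{i'}^U=\ell_j\big(Cx_{i'}^U+\widetilde F\bar x^U+\widetilde Gx_0^U\big).
$$

By (4) and Lemma 4, both $X$ and its drift have norm at most $K\beta_j$ on $[0,\tau]$. Its $dW_i$ coefficient is $N^{-1}\ell_{j-1}(\sigma_i^U+\sigma_i^{U\setminus i})$, and the two summands are orthogonal. Lemma 2 with $t=2j-1$ gives (5).

In cases (b) and (c), we have $\sigma_{i'}^U=\widetilde Gx_0^U$ with $\widetilde G\ne0$. The same argument with $X=\bar x^U$ gives

$$
N^{-2j}s_j\le K\|\bar x^U\|_{2j}\,\beta_j.\tag{6}
$$

Now take the weight $\phi$ of Lemma 2 with $t=2j$.

In case (b), apply Lemma 2 to $x_0^U$. Since $\widetilde F_0\ne0$,

$$
\|\sqrt\phi\,\bar x^U\|^2\le K\|x_0^U\|_{2j+1}^2+K\|x_0^U\|_{2j+1}\|\sqrt\phi\,\bar x^U\| .
$$

Hence $\|\bar x^U\|_{2j}\le K\|x_0^U\|_{2j+1}$, and (6) gives (5) with $p=2$.

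In case (c), apply Itô's formula to $\phi x_0^U\bar x^U$. The two processes have zero covariation, so

$$
F_0\|\sqrt\phi\,\bar x^U\|^2=-\mathbb E\int_0^{2j+1}x_0^U\Big(\big(\phi'+(A_0+a)\phi\big)\bar x^U+\phi B\bar u^U\Big)dt .
$$

Lemma 4 yields $\|\bar x^U\|_{2j}^2\le K\|x_0^U\|_{2j+1}\beta_j$. Now (6) gives (5) with $p=4$.

Inequality (5) is equivalent to $s_{j+1}\ge c\,s_j^p(\mu k^j)^{1-p}$. Iterating from Step 1,

$$
s_{r+1}\ge c\,\mu^{1-p^r}k^{-\kappa_r}.\tag{7}
$$

*Step 3: uncontrolled growth.* By (G1), $\bar u^S=0$. Equation (4) and orthogonality give

$$
\frac d{dt}\mathbb E|\ell\bar x^S|^2\ge2a\,\mathbb E|\ell\bar x^S|^2+N^{-2}\,\mathbb E\big|\ell\sigma_{i_{r+1}}^{S_r}\big|^2 .
$$

Thus $\mathbb E|\ell\bar x^S(t)|^2\ge e^{2a(t-\tau)}N^{-2r-2}s_{r+1}$ for $t\ge\tau$. Integrate over $[T-1,T]$ and use (7). Since $\|y\|^2=\sum_{S\ne\emptyset}\|\bar x^S\|^2$, summing over the at least $cN^{r+1}$ good sets proves the theorem. ∎

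**Corollary 1.** *Assume (A1) and (2). Suppose also that $Q_0,Q>0$ and that $I-\hat H-HH_0$ is invertible. If $N\to\infty$ and $\Gamma\to\infty$, then*

$$
\inf_{u\in\mathcal U^k}\big(\mathcal J_0(u)+N^{-1}\mathcal J_{soc}(u)\big)\to\infty .
$$

*Proof.* Bounded costs bound the energy, and hence $\mu$. They also bound $\|y\|\le\|\bar x\|$, by convexity and the identity

$$
(I-\hat H-HH_0)\bar x=\big((I-\hat H)\bar x-Hx_0\big)+H(x_0-H_0\bar x).
$$

Theorem 1 then bounds $\Gamma$. ∎

This conclusion involves no equilibrium notion. In particular, it applies to exact decentralized equilibria.

**Remark 2.** The two conditions in (a) are used only in Step 1. For arbitrary $D$, the same proof gives the bound with $p=2$ for strategies that satisfy $\|\ell\widetilde F^r\mathbb E^{W_0}\sigma_i\|_1\ge1/M$ for all $i$. Some condition is needed: if $D$ is invertible, the team can make every $\sigma_i$ vanish.

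## IV. Auxiliary game and mean-field strategy

Assume (A2) from now on. Consider a scalar equation

$$
dX=(\alpha X+f)dt+\gamma X\,dW_0+\sum_lh_l\,dW_l,
$$

with $\gamma$ constant and $2\alpha(t)+\gamma^2\le-c$. Itô's formula and Young's inequality give, uniformly in $t$,

$$
\|X\|_t^2\le K\Big(|X(0)|^2+\|f\|_t^2+\sum_l\|h_l\|_t^2\Big).\tag{8}
$$

Let $\mathcal Kf$ be the solution of

$$
dX=(A_0X+F_0f)dt+(C_0X+\widetilde F_0f)dW_0,\qquad X(0)=0,
$$

and put $\mathcal L=\widetilde F+\widetilde G\mathcal K$. These operators commute with $f\mapsto f^S$. By (8),

$$
\|\mathcal Kf\|_t+\|\mathcal Lf\|_t\le K\|f\|_t.\tag{9}
$$

We take $\delta_0$ small enough that $|H|\,\|\mathcal K\|\le\frac12|1-\hat H|$ for all $T$.

Let $P$ solve $\dot P+2AP+Q-B^2P^2/R=0$ with $P(T)=0$, and set $\Lambda=-BP/R$. Then $0\le P\le Q/(2|A|)$ and $A+B\Lambda\le A<0$.

For $v_0,v\in\mathcal U_0$, the auxiliary states start at $(\xi_0,\xi)$ and satisfy

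$$
\begin{aligned}
dz_0&=(A_0z_0+B_0v_0+F_0\hat x)dt+(C_0z_0+D_0v_0+\widetilde F_0\hat x)dW_0,\\
d\hat x&=(a\hat x+Bv)dt .
\end{aligned}\tag{10}
$$

With $\hat\sigma=\widetilde F\hat x+\widetilde Gz_0$, the auxiliary costs are

$$
\begin{aligned}
2J_0(v_0,v)&=Q_0\|z_0-H_0\hat x\|^2+R_0\|v_0\|^2,\\
2J(v_0,v)&=Q\|(1-\hat H)\hat x-Hz_0\|^2+\|\sqrt P\hat\sigma\|^2+R\|v\|^2 .
\end{aligned}
$$

Write $J_*(v_0)=\min_vJ(v_0,v)$. The following result is proved in the Appendix.

**Proposition 1.** *Under (A2), the auxiliary game has a unique Nash equilibrium $(v_0^*,v^*)$, and $\|v_0^*\|\le K$. Moreover, for all $v_0,v\in\mathcal U_0$,*

$$
J_*(v_0)\le K(1+\|v_0\|^2),\qquad \|\hat\sigma\|^2\le K\big(1+\|v_0\|^2+J(v_0,v)\big).
$$

In Problem 1 we take any $M_0\ge\sup_T\|v_0^*\|$.

Consider any strategy with $u_0\in\mathcal U_0$ and centralized $u_{-0}$, and put $v=\mathbb E^{W_0}\bar u$. By Lemma 1, the conditional means of $(x_0,\bar x)$ solve (10) with controls $(u_0,v)$. Define $\zeta_i$ and $w_i$ by

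$$
d\zeta_i=(A+B\Lambda)\zeta_i\,dt+\hat\sigma\,dW_i,\quad\zeta_i(0)=0,\qquad u_i=v+\Lambda\zeta_i+w_i .
$$

Such strategies correspond exactly to triples $(u_0,v,w)$ with $\mathbb E^{W_0}\bar w=0$. We have $x_0=z_0+\mathcal Ky$. All the $\sigma_i$ equal $\sigma=\hat\sigma+\mathcal Ly$, and

$$
dy=(ay+B\Lambda\bar\zeta+B\bar w)dt+(\hat\sigma+\mathcal Ly)\,d\bar W,\qquad y(0)=0.\tag{11}
$$

Since $\bar W$ has quadratic variation $t/N$, (8) gives $\|\bar\zeta\|^2\le K\|\hat\sigma\|^2/N$.

The *mean-field strategy* $\tilde u$ is the triple $(v_0^*,v^*,0)$. It is the strategy of [5] for this class: the consistency system there expresses the first-order conditions of the auxiliary game. Our proofs use only the definition just given.

## V. Decentralized strategy with $k$ observations

Let $\lambda_S$ be the number of agents $i$ with $S\subset V_i$. The pattern below adapts the induced coverings of [6].

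**Lemma 5.** *Under (2) and (3), for large $N$ there is a pattern with*

$$
\lambda_S\ge cN(k/N)^{|S|},\qquad1\le|S|\le r .
$$

*Proof.* For $r=1$, take $V_i=\{i,\dots,i+k-1\}$ modulo $N$.

Let $r\ge2$. Since $N/k\to\infty$, the prime number theorem gives a prime $q$ with

$$
(1+\delta/3)N/k\le q\le(1+2\delta/3)N/k .
$$

The space $\mathbb F_q^r$ has $d=q(q^r-1)/(q-1)\le2q^r$ affine hyperplanes. By (3), $d\le N$ for large $N$.

Label the agents by independent uniform points of $\mathbb F_q^r$. The number of labels in a given hyperplane is binomial, with mean $N/q\le k/(1+\delta/3)$. By Chernoff's bound, it exceeds $k-1$ with probability at most $e^{-ck}$. As $k\ge\sqrt N$, some labeling puts at most $k-1$ labels in every hyperplane. Fix such a labeling.

Assign one hyperplane to each agent, using each hyperplane at least $\lfloor N/d\rfloor\ge N/(4q^r)$ times. Let $V_i$ consist of $i$ and all agents whose labels lie in the hyperplane assigned to $i$. Any $j\le r$ points lie in at least $(q^{r-j+1}-1)/(q-1)\ge q^{r-j}$ hyperplanes. Hence $\lambda_S\ge N/(4q^{|S|})$. ∎

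We say that $f$ has *order at most $j$* if $f^S=0$ for $|S|>j$, and is *centered* if $f^\emptyset=0$.

**Lemma 6.** *Let $g\ge1$, and let $h$ have order at most $j-1$. There are centered processes $Y,\omega$ of order at most $j$ such that*

$$
dY=(aY+B\omega)dt+h\,d\bar W,\qquad Y(0)=0,
$$

$$
\|Y\|^2+g^{-1}\|\omega\|^2+g^{p-1}\|\mathcal LY\|^2\le K\|h\|^2/N .
$$

*Proof.* If $p=2$, take $\omega=-(a+g)Y/B$. Itô's formula gives $\|Y\|^2\le\|h\|^2/(2gN)$, and (9) gives the estimate.

If $p=4$, then $\widetilde F=\widetilde F_0=0$ and $F_0\ne0$. Put $g'=g_*g$, for a large constant $g_*$, and solve

$$
dY=-g'(Y+Z)dt+h\,d\bar W,\qquad dZ=(g'Y+A_0Z)dt+C_0Z\,dW_0
$$

from zero. Then $\mathcal LY=\widetilde GF_0Z/g'$, and we take $\omega=-(aY+g'(Y+Z))/B$. For the positive definite form $\Phi=Y^2+YZ+Z^2$, the drift terms containing $g'$ sum to $-g'\Phi$. Therefore

$$
\frac d{dt}\mathbb E\Phi\le-(g'-K)\mathbb E\Phi+\mathbb Eh^2/N .
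$$

Choosing $g_*\ge2K$ gives $\|Y\|^2+\|Z\|^2\le K\|h\|^2/(gN)$, which proves the estimate.

In both cases, Lemma 1 shows that the components with $S=\emptyset$ or $|S|>j$ solve homogeneous linear equations from zero. They therefore vanish. ∎

**Lemma 7.** *Let $T\le N$. If $dX=(aX+f)dt+(h+\mathcal LX)d\bar W$ and $X(0)=0$, then*

$$
\|X\|^2\le Ke^{2aT}\big(\|f\|^2+\|h\|^2/N\big).
$$

*Proof.* On $[0,t]$, the weight $e^{-2as}$ is a positive mixture of indicators of intervals $[0,t']$ with $t'\le t$. Hence (9) also holds with this weight. Put $\psi(t)=e^{-2at}\mathbb EX(t)^2$. Variation of constants gives

$$
\psi(t)\le K\big(\|f\|^2+\|h\|^2/N\big)+\frac KN\int_0^t\psi(s)\,ds .
$$

Apply Gronwall's inequality and integrate. ∎

**Theorem 2.** *Assume (A2), (2) and (3). Let $N$ be large and $T\le N$. For every $\Delta\ge1/k$ there is $u^\Delta=(v_0^*,v^*,w)\in\mathcal U^k$ such that, with $K$ independent of $\Delta$,*

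$$
[w]^2\le K\Delta,\qquad \|y\|^2\le K\big(N^{-1}+\Gamma\Delta^{1-p^r}\big).
$$

*Proof.* Set $\alpha_1=1$, and for $1\le j\le r$ define

$$
g_j=\Delta k^j/\alpha_j,\qquad \alpha_{j+1}=\alpha_jg_j^{1-p}.
$$

By induction, $g_j\ge1$ and $\alpha_{j+1}=\Delta^{1-p^j}k^{-\kappa_j}\le1$.

Start from $h_1=\hat\sigma$, which has order zero and bounded norm by Proposition 1. Given $h_j$, apply Lemma 6 with gain $g_j$ to obtain $(Y_j,\omega_j)$, and set $h_{j+1}=\mathcal LY_j$. Then $Y_j$, $\omega_j$ and $h_{j+1}$ have order at most $j$, and

$$
\|Y_j\|^2\le K/N,\qquad\|\omega_j\|^2\le K\Delta(k/N)^j,\qquad\|h_{j+1}\|^2\le K\alpha_{j+1}N^{-j}.
$$

We want the average correction to be $\omega=\sum_{j=1}^r\omega_j-\Lambda\bar\zeta$. Use the pattern of Lemma 5, and divide each component of $\omega$ equally among the agents who observe it:

$$
w_i=\sum_{S\subset V_i,\ 1\le|S|\le r}\frac N{\lambda_S}\,\omega^S .
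$$

The resulting strategy belongs to $\mathcal U^k$, and $\bar w=\omega$ is centered. Since $\bar\zeta$ has order at most one, orthogonality gives

$$
[w]^2=\sum_{1\le|S|\le r}\frac N{\lambda_S}\|\omega^S\|^2\le K\frac Nk\|\bar\zeta\|^2+K\sum_{j=1}^r\Big(\frac Nk\Big)^j\|\omega_j\|^2\le K\Delta .
$$

By (11), the remainder $Y_*=y-\sum_jY_j$ satisfies

$$
dY_*=aY_*\,dt+(h_{r+1}+\mathcal LY_*)\,d\bar W,\qquad Y_*(0)=0 .
$$

Lemma 7 gives $\|Y_*\|^2\le Ke^{2aT}\alpha_{r+1}N^{-r-1}=K\Gamma\Delta^{1-p^r}$. ∎

For every strategy, $b_i=w_i-w_i^\emptyset-w_i^{\{i\}}$, so

$$
\mu\le k^{-1}+[w]^2.\tag{12}
$$

Thus, for $1/k\le\Delta\le1$, the strategy $u^\Delta$ attains the bound of Theorem 1 up to constants and the term $K/N$.

## VI. Asymptotic $\varepsilon$-optimality

We now convert the fluctuation estimates into estimates of the loss.

### A. Major agent

**Lemma 8.** *Under (A2), every strategy $(v_0^*,v^*,w)$ satisfies $\varepsilon_0\le K\|y\|^2$.*

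*Proof.* By orthogonality,

$$
\mathcal J_0(u)=J_0(v_0^*,v^*)+\tfrac12Q_0\|\mathcal Ky-H_0y\|^2 .
$$

After a centralized deviation $u_0'$, the conditional means solve (10) with controls $(\mathbb E^{W_0}u_0',v^*)$. Jensen's inequality gives

$$
\mathcal J_0(u_0',u_{-0})\ge J_0(\mathbb E^{W_0}u_0',v^*)\ge J_0(v_0^*,v^*).
$$

Now use (9). ∎

### B. Minor agents

#### 1) Representation of social cost

Put $\rho_i=u_i-\bar u-\Lambda(x_i-\bar x)$. Then

$$
d(x_i-\bar x)=\big((A+B\Lambda)(x_i-\bar x)+B\rho_i\big)dt+\sigma\,d(W_i-\bar W).
$$

Itô's formula for $P(x_i-\bar x)^2$ gives

$$
Q\|x_i-\bar x\|^2+R\|u_i-\bar u\|^2=(1-N^{-1})\|\sqrt P\sigma\|^2+R\|\rho_i\|^2 .
$$

Split the social cost into averages and deviations from them, and then separate the conditional means. This yields

$$
\frac2N\mathcal J_{soc}=2J(u_0,v)-\frac1N\|\sqrt P\hat\sigma\|^2+\mathcal D,\tag{13}
$$

where

$$
\mathcal D=Q\|(1-\hat H)y-H\mathcal Ky\|^2+(1-N^{-1})\|\sqrt P\mathcal Ly\|^2+R\|\Lambda\bar\zeta+\bar w\|^2+R[\rho]^2 .
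$$

The first term of $\mathcal D$ lies between $c\|y\|^2$ and $K\|y\|^2$.

To compare $\rho$ with $w$, put $\chi_i=x_i-\bar x-\zeta_i+\bar\zeta$. Then $\rho_i=w_i-\bar w-\Lambda\chi_i$. The noise in $\chi_i$ is $\mathcal Ly\,d(W_i-\bar W)$, and its drift is

$$
A\chi_i+B(w_i-\bar w)=(A+B\Lambda)\chi_i+B\rho_i .
$$

Applying (8) to each form of the drift gives

$$
\|\rho_i\|\le K(\|w_i-\bar w\|+\|y\|),\qquad\|w_i-\bar w\|\le K(\|\rho_i\|+\|y\|).
$$

Consequently,

$$
c\big(\|y\|^2+[w]^2\big)-\frac KN\|\hat\sigma\|^2\le\mathcal D\le K\Big(\|y\|^2+[w]^2+\frac{\|\hat\sigma\|^2}N\Big).\tag{14}
$$

**Lemma 9.** *Assume (A2), and let $N$ be large.*

*(i) If $u_0\in\mathcal U_0$, $\|u_0\|\le M_0$ and $\varepsilon_{soc}(u)\le M$, then $u$ has energy at most $K$, and*

$$
\|y\|^2+[w]^2\le K(\varepsilon_{soc}+N^{-1}).
$$

*(ii) Every strategy $(v_0^*,v^*,w)$ satisfies $\varepsilon_{soc}\le K(\|y\|^2+[w]^2+N^{-1})$.*

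*Proof.* We first show that, for $u_0\in\mathcal U_0$ with $\|u_0\|\le M_0$,

$$
\big|N^{-1}\inf\mathcal J_{soc}(u_0,\cdot)-J_*(u_0)\big|\le K/N.\tag{15}
$$

By (13), $N^{-1}\mathcal J_{soc}\ge(1-N^{-1})J(u_0,v)$. With Proposition 1, this gives the lower estimate.

For the upper estimate, choose $v$ optimal for $J(u_0,\cdot)$ and use the centralized correction

$$
w_i=-\Lambda\bar\zeta-(a+1)y/B.\tag{16}
$$

Equation (11) becomes $dy=-y\,dt+(\hat\sigma+\mathcal Ly)d\bar W$. Its solution is centered and satisfies $2\|y\|^2\le\|\hat\sigma+\mathcal Ly\|^2/N$. For large $N$, it follows that $\|y\|^2+[w]^2\le K/N$. Now (13) and (14) prove (15).

In case (i), (15) bounds $N^{-1}\mathcal J_{soc}$. This bounds $[u]$, $J(u_0,v)$ and $\|\hat\sigma\|$. Since $J(u_0,v)\ge J_*(u_0)$, (13) and (15) give $\mathcal D\le2\varepsilon_{soc}+K/N$. Apply (14).

In case (ii), $J(u_0,v)=J_*(u_0)$, so $\varepsilon_{soc}\le\mathcal D/2+K/N$. Apply (14) again. ∎

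#### 2) Minor agents' perturbation

The next estimate measures the cost of cancelling the effect of single noises.

**Lemma 10.** *Under (A2), if $T\ge3$ and $u\in\mathcal U^k$ has energy at most $M$, then*

$$
Ne^{-2aT}\|y\|^2+k[w]^2\ge c .
$$

*Proof.* As in Step 1 of Theorem 1, $\nu=\|\hat\sigma\|_1^2\ge c$. Define

$$
Z(t)=\sum_{j=1}^N\int_0^{t\wedge1}\hat\sigma\,dW_j,\qquad\psi_1=\mathbb E[yZ],\qquad\psi_2=\mathbb E[\bar\zeta Z].
$$

Since $\mathcal Ly$ is centered, Itô's formula gives

$$
\begin{aligned}
\psi_2'&=(A+B\Lambda)\psi_2+1_{\{t\le1\}}\mathbb E\hat\sigma^2,\\
(\psi_1-\psi_2)'&=a(\psi_1-\psi_2)+F\psi_2+B\,\mathbb E[\bar wZ].
\end{aligned}
$$

Thus $\psi_2\ge0$, and $\psi_2\ge c\nu$ on $[1,2]$. Also $F=a-A>0$.

We have $\mathbb EZ(t)^2\le N\nu$. Conditioning on agent $i$'s information removes the terms of $Z$ with $j\notin V_i$. Hence

$$
|\mathbb E[w_i(t)Z(t)]|\le\big(k\nu\,\mathbb Ew_i(t)^2\big)^{1/2}.
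$$

For $t\ge2$, variation of constants now yields

$$
e^{-at}\big(N\nu\,\mathbb Ey(t)^2\big)^{1/2}\ge e^{-at}(\psi_1-\psi_2)(t)\ge c\nu-K\sqrt{k\nu}\,[w].
$$

Move the last term to the left, divide by $\sqrt\nu$, square, and integrate over $[T-1,T]$. ∎

#### 3) The least loss

Combining the preceding estimates gives the main result.

**Theorem 3.** *Assume (A2). Fix $r\ge1$, $\delta\in(0,1)$ and $M_0\ge\sup_T\|v_0^*\|$. There are positive constants $c,K,N_0,T_0$ such that, for $N\ge N_0$, $T_0\le T\le N$, and $k$ satisfying (2) and (3),*

$$
c\min\{1,\Psi\}\le\varepsilon^*(N,k,T)\le K\Psi,\qquad
\Psi=\min\Big\{\frac{e^{2aT}}N,\ \frac1k+\Gamma^{1/p^r}\Big\}.
$$

*Moreover, under (2), $\varepsilon^*\to\infty$ whenever $N\to\infty$ and $\Gamma\to\infty$.*

*Proof. Upper bound.* For $\tilde u$, (11) and Lemma 7 give $\|y\|^2\le Ke^{2aT}/N$. For $\Delta=k^{-1}+\Gamma^{1/p^r}$, Theorem 2 gives $\|y\|^2+[w]^2\le K\Delta$. Apply Lemmas 8 and 9(ii) to the better of these two strategies, noting that $\Psi\ge1/N$.

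*Lower bound.* Let $u\in\mathcal U^k$ with $\|u_0\|\le M_0$. We may assume $\varepsilon=\varepsilon_{soc}(u)\le1$. Lemmas 9(i) and 10 give

$$
\varepsilon+N^{-1}\ge c\min\{e^{2aT}/N,\ 1/k\}.
$$

Choose $T_0\ge2r+2$ and $N_0$ so large that $\min\{e^{2aT},N/k\}\ge2/c$. The term $N^{-1}$ can then be absorbed. If $e^{2aT}/N\le1/k$, this proves the claim.

Otherwise $\varepsilon\ge c/k$. Lemma 9(i) and (12) give $\|y\|^2+\mu\le K\varepsilon$. By Theorem 1,

$$
\Gamma\le K\|y\|^2\mu^{p^r-1}\le K\varepsilon^{p^r}.
$$

Therefore $\varepsilon\ge c(k^{-1}+\Gamma^{1/p^r})$.

*Divergence.* If $\varepsilon^*$ stays bounded along a subsequence, Lemma 9(i) supplies strategies with bounded energy and bounded $\|y\|$. Theorem 1 then bounds $\Gamma$ along that subsequence. ∎

## VII. Special cases

**The information structure of [5].** Take $k=r=1$ in Theorem 3, so that $\Gamma=e^{2aT}/N^2$. For $e^{2aT}\le N$, the mean-field strategy has the optimal order of loss, $e^{2aT}/N$. For $N\le e^{2aT}\le N^2$, the least loss is of order one. If $e^{2aT}/N^2\to\infty$, the least loss diverges.

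The definition of asymptotic optimality in [5] allows only decentralized deviations. The mean-field strategy fails this weaker test as well. Indeed, take $u^\Delta\in\mathcal U^1$ with $\Delta=1$. For large $N$ and $3\le T\le N$, Lemma 10 with $w=0$, Theorem 2, (13) and (14) give

$$
N^{-1}\big(\mathcal J_{soc}(\tilde u)-\mathcal J_{soc}(u^\Delta)\big)\ge c\,e^{2aT}/N-K .
$$

**Centralized information.** By Lemmas 8 and 9(ii), the strategy $(v_0^*,v^*,w)$ with $w$ given by (16) has loss $O(1/N)$ uniformly in $T$. Instability alone therefore imposes no limit on the horizon.

**No state average in the diffusion.** Suppose that $\widetilde F=\widetilde F_0=F_0=0$ and that the rest of (A2) holds. Then $\mathcal L=0$. The construction of Theorem 2 with $r=1$, $p=2$ and $\Delta=1/k$ gives $Y_*=0$. The loss is $O(1/k)$ uniformly in $T$. For $k\to\infty$, the horizon limit is thus caused by the diffusion coupling that distinguishes the model of [5].

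**Values of the critical horizon.** Define

$$
T_c=\frac{(r+1)\log N+\kappa_r\log k}{2a},\qquad\text{so that}\quad\Gamma=e^{2a(T-T_c)} .
$$

In the range of Theorem 3, let $N,k\to\infty$. Then $\varepsilon^*\to0$ if and only if $T_c-T\to\infty$, and $\varepsilon^*\to\infty$ if $T-T_c\to\infty$. For $k=\lfloor N^\alpha\rfloor$, the limit of $2aT_c/\log N$ is as follows.

| Range of $\alpha$ | $r$ | $p=2$ | $p=4$ |
|---|---|---|---|
| $0<\alpha<1/2$ | 1 | $2+\alpha$ | $2+3\alpha$ |
| $1/2<\alpha<2/3$ | 2 | $3+4\alpha$ | $3+18\alpha$ |
| $2/3<\alpha<3/4$ | 3 | $4+11\alpha$ | $4+81\alpha$ |

For $p=2$, $r\ge2$ and $\alpha=1-1/r$, the recursion for $\kappa_r$ gives

$$
r+1+\kappa_r\alpha=2(r+\kappa_{r-1}\alpha).
$$

The critical horizon therefore doubles, to leading order, at every threshold. Since $r$ is arbitrary, bounded loss on horizons with $T/\log N\to\infty$ requires $k=N^{1-o(1)}$ throughout the class (A2).

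For a concrete instance, take

$$
dx_0=(-x_0+u_0+\bar x)dt+x_0\,dW_0,\qquad dx_i=(-x_i+u_i+2\bar x)dt+\bar x\,dW_i,
$$

with $\xi_0=\xi=Q_0=Q=R_0=R=H_0=1$, $\hat H=0$ and small $H$. Then (A2) holds with $a=1$ and $p=2$. Replacing $\bar x\,dW_i$ by $\widetilde Gx_0\,dW_i$, with small $\widetilde G\ne0$, gives $p=4$.

## VIII. Appendix

**Proof of Proposition 1.** Each auxiliary cost is a continuous, uniformly convex quadratic functional of its owner's control. The best responses are therefore unique and affine. Their linear parts are the best responses for $\xi_0=\xi=0$. We take $\delta_0\le1$, so the constants below do not depend on $H$ or $\widetilde G$.

By (8) and $|H|\,\|\mathcal K\|\le\frac12|1-\hat H|$,

$$
\|\hat x\|\le K\big(J(v_0,v)^{1/2}+\delta_0\|v_0\|+|\xi_0|\big),\qquad
\|z_0\|\le K\big(|\xi_0|+\|v_0\|+\|\hat x\|\big).\tag{17}
$$

First take zero initial states. Let $v$ be the team's response to $v_0$, and let $v_0'$ be the major agent's response to $v$. Comparison with the zero control gives

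$$
J(v_0,v)\le J(v_0,0)\le K\delta_0^2\|v_0\|^2 .
$$

By (17), $\|\hat x\|\le K\delta_0\|v_0\|$. Similarly, $R_0\|v_0'\|^2\le2J_0(0,v)\le K\|\hat x\|^2$. Thus the composite response $v_0\mapsto v_0'$ has Lipschitz constant at most $K\delta_0$, for any initial states and any $T$. Fix $\delta_0$ so that this constant is at most $1/2$. The unique fixed point gives the unique Nash equilibrium.

For the given initial states, the control $v(t)=-(a+1)\xi e^{-t}/B$ produces $\hat x(t)=\xi e^{-t}$. Hence $J_*(v_0)\le K(1+\|v_0\|^2)$. The bound on $\hat\sigma$ follows from (17).

Finally, let $v$ be the response to $v_0=0$. These estimates give $J_0(0,v)\le K$, so the composite response maps $0$ to a control of norm at most $K$. Its fixed point has norm at most $2K$. ∎
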